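# Optimal Geometric Mean Surplus in Repeated Mixture Packaging of Random Items with Bounded Durations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-head weigher repeatedly packs a subset of the items in its $n$ hoppers and refills the emptied ones. We determine how accurate it can be in the long run when every item must leave within $D$ operations. The weights are independent and bounded, with densities satisfying mild conditions. The limit $D\ge2$ and the number of item types are fixed. The target and the necessity minima are proportional to $n$ and within the capacity of the machine. Among online policies whose mean surplus is at most one maximum item weight, the least geometric mean of the surplus is $\Theta(n^{(k+1)/2}e^{-H})$. Here $H=\Theta(n)$ is an explicit entropy of the durations, and $k$ counts the strictly binding minima. A priority rule attains this order, and knowledge of all future weights gains at most a factor $O(n)$. For $D\ge3$, minimizing the weight of each package either is exponentially worse in the geometric mean or gives away a fixed fraction of the product.

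**Keywords:** Combinatorial food packaging, Multi-head weighers, Online policies, Random subset sum, Entropy.

## 1. Introduction

We study an unending sequence of instances of the following problem, in which a set $S$ of hoppers is to be emptied into a package.

**Problem Q**

$$\text{minimize}\quad s(S)=w(S)-t \tag{1}$$

$$\text{subject to}\quad w(S)\ge t,\qquad w_i(S)\ge b_i\quad(i=1,\dots,m), \tag{2}$$

$$S\text{ contains every item of age }D. \tag{3}$$

The data are as follows.

- $N_i$: the set of the $n_i$ hoppers for items of type $i$. Each of the $n=\sum_i n_i$ hoppers holds one item.
- $w(S)$: the total weight of the items in $S$, with $w_i(S)=w(S\cap N_i)$. The unit of weight is the largest possible item weight.
- $t$ and $b_i$: the target weight and the necessity minimum of type $i$.
- $D$: the limit on durations. A new item has age 1, and its age grows by one whenever it is left behind.

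We call $s(S)$ the *surplus*, and we call $S$ *feasible* if Eqs. (2) and (3) hold. In operation $\tau=1,2,\dots$, a *policy* packs a feasible set $S_\tau$ with surplus $s_\tau$, and the emptied hoppers receive new random items. An *online* policy knows the weights supplied so far. An *offline* policy also knows all future weights. Writing $\langle X\rangle=T^{-1}\sum_{\tau\le T}\mathbb E X_\tau$, we define the arithmetic and geometric mean surplus by

$$A=\limsup_{T\to\infty}\langle s\rangle,\qquad G=\exp\Big(\limsup_{T\to\infty}\langle\log s\rangle\Big).$$

The geometric mean describes the order of magnitude of the surplus, but it charges little for a rare, very heavy package. We therefore compare *lean* policies, those with $A\le1$.

Without Eq. (3), problem Q is the mixture packaging model for multi-head weighers. Imahori, Karuno and Tateishi$^{(1,2)}$ solved it in pseudo-polynomial time for integer weights. Karuno and Nakahama$^{(3)}$, whose paper is our starting point, gave a $(1+\varepsilon)$-approximation for two types in $O(n^3/\varepsilon)$ time. They named the durations of items and further types as open directions. In this line of work, durations are reduced by maximizing a total priority as a second objective$^{(1,4)}$, and the guarantees concern one operation. Del Castillo, Beretta and Semeraro$^{(5)}$ studied the random package weight through order statistics, found exact evaluation intractable, and proposed heuristics for setting up the machine.

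For a single instance with independent weights, exponentially small errors are known for number partitioning and subset sum$^{(6,7,8,9)}$. These results do not apply directly to a running machine, whose old items have been left behind by earlier optimizations and are no longer independent. To our knowledge, the optimal long-run exponent has not been determined before, even for one type.

Under the assumptions of Section 2.1, and for large $n$, we prove the following. The entropy $H$ and the number $k$ are defined in Section 2.2.

- The least $G$ of a lean online policy is $\Theta(n^{(k+1)/2}e^{-H})$. A lean offline policy is better by at most a factor $O(n)$ (Theorems 1 and 2).
- The exponent $H$ is also the threshold for the tolerance that a lean policy can meet in almost all packages (Corollary 1).
- For $D\ge3$, a policy that solves problem Q optimally in each operation has $A>\delta n$ or $G>e^{-H+\delta n}$, where $\delta>0$ is a constant (Theorem 3). No second objective used for breaking ties changes this.

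For one type at the best load, the optimum is $\Theta(\sqrt n\,\lambda_D^{-n})$, where $\lambda_D>1$ solves $\lambda^D=\lambda^{D-1}+\dots+1$. The best load $t/(n\mu)$, for mean item weight $\mu$, is shown below.

| $D$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\lambda_D$ | 1.618 | 1.839 | 1.928 | 1.966 |
| best load | 0.724 | 0.618 | 0.566 | 0.538 |

Three ideas come from elsewhere. The duration laws are the maximum entropy laws of run-length-limited coding$^{(10)}$. Our score is modeled on the Poisson functional representation$^{(11)}$. Lemma 5 adapts the covering argument of Lueker$^{(7)}$, as simplified by da Cunha et al.$^{(9)}$.

## 2. Preliminaries

### 2.1. Assumptions and Additional Notations

Each hopper has its own stream of items, and all weights are independent. We assume the following.

- **(A1)** Weights of type $i$ have mean $\mu_i$ and a density $f_i\le M$ on $(0,1]$, which is bounded away from zero on some interval.
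- **(A2)** The set of all $n$ hoppers satisfies Eq. (2) almost surely, so that a package can always be made.
- **(A3)** There are $y_i$ with $\sum_i y_i=t$ and $\max\{b_i,n_i\mu_i/D\}<y_i<n_i\mu_i$ for all $i$.

We fix $m\ge1$, $D\ge2$, the densities, and the positive ratios $n_i/n$, $b_i/n$ and $t/n$. Positive constants $c,C$ and constants in $O(\cdot)$ depend only on these data. Unnumbered constants may change between occurrences, and $n$ is sufficiently large. Logarithms are natural, and $|J|$ denotes Lebesgue measure for $J\subset\mathbb R$.

A feasible set has at least $b_i$ items of type $i$. Hence every operation begins with at least $b_i$ items of type $i$ and age 1.

We use the following bound$^{(12)}$: *a sum of $\ell$ independent variables with densities at most $M$ has a density at most $M\sqrt{2/\ell}$.*

### 2.2. Entropy of Durations

For $r>0$, put $Z(r)=r+\dots+r^D$ and $q_r(\ell)=r^\ell/Z(r)$ for $1\le\ell\le D$. The mean of the law $q_r$ increases strictly from 1 to $D$. For $1/D<\alpha<1$, let $r(\alpha)$ give the mean $1/\alpha$, and define

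$$h_D(\alpha)=\alpha\log Z(r(\alpha))-\log r(\alpha),\qquad h_D(1/D)=h_D(1)=0.$$

This is $\alpha$ times the entropy of $q_{r(\alpha)}$. Its derivative $\log Z(r(\alpha))$ decreases strictly from $+\infty$ to $-\infty$. Its maximum is $\log\lambda_D$, attained where $Z=1$. Define

$$H=\max\Big\{\sum_i n_i\,h_D\Big(\frac{y_i}{n_i\mu_i}\Big):\ \sum_i y_i=t,\ \ \max\Big\{b_i,\frac{n_i\mu_i}{D}\Big\}\le y_i\le n_i\mu_i\Big\}. \tag{4}$$

Let $(t_i)$ be the unique maximizer. By (A3) and the infinite endpoint derivatives, $\alpha_i=t_i/(n_i\mu_i)$ lies in $(1/D,1)$. Since $t>\sum_i b_i$, we may number the types so that $t_1>b_1$.

Put $r_i=r(\alpha_i)$ and $\theta_i=\mu_i^{-1}\log Z(r_i)$, so that $H=\sum_i(\theta_it_i-n_i\log r_i)$. Moving weight between types 1 and $i$ in Eq. (4) shows that $\theta_i\le\theta_1$, with equality if $t_i>b_i$. Set

$$I=\{i:\theta_i<\theta_1\},\qquad k=|I|,\qquad \rho=n^{(k+1)/2}.$$

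The minima with $i\in I$ are called *strictly binding*. They satisfy $t_i=b_i$.

If durations have the law $q_{r_i}$, an item of age $a$ leaves with probability

$$p_{ia}=\frac1{1+r_i+\dots+r_i^{D-a}}.$$

For $a<D$, its *priority* is $\gamma_{ia}=\log\big(p_{ia}/(1-p_{ia})\big)$, which increases strictly with $a$. The *nominal number* of items of type $i$ and age $a$ is $\nu_{ia}=n_i\alpha_i\sum_{\ell\ge a}q_{r_i}(\ell)$. We have

$$\nu_{i1}=t_i/\mu_i,\qquad \nu_{i,a+1}=(1-p_{ia})\nu_{ia},\qquad \sum_a\nu_{ia}=n_i. \tag{5}$$

The chain rule for entropy gives

$$\sum_i\sum_{a<D}\big(\nu_{ia}\log p_{ia}-\nu_{i,a+1}\gamma_{ia}\big)=-H. \tag{6}$$

### 2.3. Scores of Packages

Given the ages, let $\pi(S)$ be the probability of obtaining $S$ when each item is chosen independently with its probability $p_{ia}$. The *score* of a feasible set is

$$Y(S)=\log\frac{s(S)}{\rho\,\pi(S)}+\sum_{i\in I}(\theta_1-\theta_i)\big(w_i(S)-b_i\big). \tag{7}$$

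Up to a term independent of $S$, this is the logarithm of the surplus, minus the total priority, plus a charge for exceeding the binding minima. Note that $Y(S)\le Cn$ and $s(S)\le\rho\pi(S)e^{Y(S)}$. We write $Y_\tau=Y(S_\tau)$.

Put $c_0=\min_i p_{i1}b_i/(2n)$.

**Lemma 1.** *Fix the ages, a set $S$ and some of the weights. Draw the other weights independently from their densities. Then $\mathbb P(S\text{ is feasible and }Y(S)\le y)$ is at most*

*(a) $C\pi(S)e^y$, if $S$ has at least $c_0n$ random items of every type;*

*(b) $M\rho\pi(S)e^y$, if $S$ has at least one random item.*

**Proof.** In (b), the surplus has density at most $M$ and must lie in $[0,\rho\pi(S)e^y]$.

In (a), the sums $w_i(S)$ are independent with densities at most $C/\sqrt n$. Given all of them except $w_1(S)$, the probability is at most

$$Cn^{-1/2}\rho\pi(S)e^y\prod_{i\in I}e^{-(\theta_1-\theta_i)(w_i(S)-b_i)}\mathbf 1\{w_i(S)\ge b_i\}.$$

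Each of the $k$ factors in the product has expectation at most $C/\sqrt n$. $\square$

**Lemma 2.** *Every policy, online or offline, satisfies*

$$\langle\log s\rangle=\log\rho-H+\langle Y\rangle-\theta_1\langle s\rangle+o(1)\qquad(T\to\infty).$$

**Proof.** Group the terms of $-\sum_{\tau\le T}\log\pi(S_\tau)$ by item. An item of type $i$ that leaves at age $\ell$ contributes $-\log q_{r_i}(\ell)=\theta_i\mu_i-\ell\log r_i$. If $P_i$ items of type $i$ have been packed, the sum therefore equals

$$\sum_i(\theta_i\mu_iP_i-Tn_i\log r_i)+O(n).$$

The items packed from one hopper form an initial segment of its stream, of length at most $T$. By Doob's maximal inequality, $\mu_iP_i$ differs from $\sum_{\tau\le T}w_i(S_\tau)$ by $O(n\sqrt T)$ in expectation. Hence

$$\langle-\log\pi\rangle=H+\sum_i\theta_i(\langle w_i\rangle-t_i)+o(1).$$

Finally, $\sum_i\theta_i(w_i-t_i)=\theta_1s-\sum_{i\in I}(\theta_1-\theta_i)(w_i-b_i)$. Substitution in Eq. (7) gives the claim. $\square$

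The next lemma bounds the bias that a policy can leave in the hoppers. A *state* is the list of the current ages and weights. An *$L$-step reference state* is obtained from some initial ages by running $L$ operations with sets drawn from $\pi$, and then drawing all weights afresh.

**Lemma 3.** *Consider an online policy and operations $\sigma\le\tau$. Let $\mathcal E$ be the event that each of $S_\sigma,\dots,S_{\tau-1}$ has an item of age 1 and a score at most $y$, and that all items present in operation $\tau$ were supplied for operation $\sigma$ or later. For every function $\Psi\ge0$ of the state,*

$$\mathbb E[\Psi(\text{state }\tau)\mathbf 1_{\mathcal E}]\le(M\rho e^y)^{\tau-\sigma}\max\mathbb E\,\Psi\big((\tau-\sigma)\text{-step reference state}\big),$$

*where the maximum is over the initial ages.*

**Proof.** Condition on the history before the new items of operation $\sigma$ are weighed. Fix a sequence of hopper sets $S_\sigma,\dots,S_{\tau-1}$ compatible with $\mathcal E$. It determines all ages, and it determines which item of each stream is present in each operation.

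Single out an item of age 1 in each of these sets. Each such item belongs to only one package and is absent in operation $\tau$. Given all other weights, Lemma 1(b) bounds the probability that all the sets are feasible with scores at most $y$ by $(M\rho e^y)^{\tau-\sigma}\prod_u\pi(S_u)$.

Now integrate $\Psi$ over the other weights. Those present in operation $\tau$ were unseen at the time of conditioning, so they are independent with their original densities. Summing over the sequences completes the proof. $\square$

## 3. Lower Bounds

Call a set *ordinary* if it has at least $c_0n$ items of age 1 of every type. Whenever each type $i$ has at least $b_i$ items of age 1, Hoeffding's inequality gives

$$\pi(\text{not ordinary})\le e^{-c_1n}. \tag{8}$$

Let $\chi_\tau$ be the indicator that $S_\tau$ is not ordinary, and write $Y^\pm=\max\{\pm Y,0\}$.

**Lemma 4.** *(a) Every policy has $\langle Y\rangle\ge-\log n-C$.*

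*(b) Every online policy has $\langle Y\rangle\ge cn\langle\chi\rangle-C$ and $\langle Y^-\rangle\le C+Cn\langle\chi\rangle$.*

**Proof.** A *schedule* is a sequence of $T$ hopper sets that obeys Eq. (3) and uses at least $b_i$ hoppers of each type $i$ in each set. The packages of a fixed schedule consist of different items. Their scores are thus independent, and Lemma 1(a) applies to each of them.

Let $\varphi(S)$ be a function of the ages, the set $S$ and its score. Suppose that, for independent weights and all ages that occur in schedules,

$$\sum_S\mathbb E\big[\mathbf 1\{S\text{ feasible}\}e^{-\varphi(S)}\big]\le\Gamma.$$

Summing over all schedules gives $\mathbb E\exp(-\sum_{\tau\le T}\varphi(S_\tau))\le\Gamma^T$ for every policy. By Jensen's inequality,

$$\langle\varphi\rangle\ge-\log\Gamma. \tag{9}$$

(a) Take $\varphi=\beta Y$ with $\beta=1-1/n$. By Lemma 1(a) and $Y\le Cn$, the term of $S$ is at most

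$$C\pi(S)\int_{\mathbb R}\beta e^{-\beta y}e^{\min\{y,Cn\}}\,dy=O(n)\,\pi(S).$$

Thus $\Gamma=O(n)$, and Eq. (9) gives (a).

(b) Put $C_0=\log(D+2)$, $\varepsilon=c_1/(3C_0)$ and $\hat Y=\max\{Y,-C_0n\chi\}$. For $u\ge0$, Lemma 1(a) gives

$$\mathbb E\big[\mathbf 1\{S\text{ feasible}\}e^{-(1+\varepsilon)\max\{Y,-u\}}\big]\le C\pi(S)\int_{-u}^\infty e^{-\varepsilon y}dy\le C\pi(S)e^{\varepsilon u}.$$

Take $\varphi=(1+\varepsilon)\hat Y-c_1n\chi/3$. By Eq. (8), we may use $\Gamma=C+Ce^{-c_1n}e^{2c_1n/3}=O(1)$. Hence $\langle\hat Y\rangle\ge cn\langle\chi\rangle-C$. Both claims follow once we show that $\mathbb E(\hat Y_\tau-Y_\tau)\le C$ for an online policy.

First condition on the history before operation $\tau$ and sum Lemma 1(a) over the ordinary sets. This gives $\mathbb P(\chi_\tau=0,\ Y_\tau\le-u)\le Ce^{-u}$.

Next condition on the history before operation $\max\{1,\tau-D+1\}$. Each hopper contributes to $S_\tau$ either nothing or one of the next $D$ items of its stream. There are thus at most $(D+1)^n$ candidate packages, each with a weight of density at most $M$. Since $s_\tau\le\rho e^{Y_\tau}$,

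$$\mathbb P(Y_\tau\le-C_0n-u)\le(D+1)^nM\rho e^{-C_0n-u}\le e^{-u}.$$

Integrating the two bounds over $u\ge0$ finishes the proof. $\square$

**Theorem 1.** *Assume (A1)–(A3). Every online policy has $G\ge c\rho e^{-H-|\theta_1|A}$, and every offline policy has $G\ge cn^{-1}\rho e^{-H-|\theta_1|A}$. In particular, lean policies satisfy*

$$G\ge c\,n^{(k+1)/2}e^{-H}\ \ \text{(online)},\qquad G\ge c\,n^{(k-1)/2}e^{-H}\ \ \text{(offline)}.$$

*The last two bounds hold for $A$ in place of $G$, whether or not the policy is lean.*

**Proof.** Combine Lemmas 2 and 4. The last claim is trivial if $A>1$, and otherwise follows from $A\ge G$. $\square$

## 4. Policy Performance

### 4.1. Algorithm

Let the *class* $B_{ia}$ consist of the current items of type $i$ and age $a$. For a set $B$ of items of type $i$, put $\xi(B)=w(B)-\mu_i|B|$. The *deviation* of the state is

$$\Delta=1+\frac1{\sqrt n}\sum_{i,a}\Big(\big||B_{ia}|-\nu_{ia}\big|+|\xi(B_{ia})|\Big).$$

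For a feasible set $S$, let $K_{ia}=B_{ia}\setminus S$ be the items kept. We call $S$ *balanced* if it has an item of age 1 and, for every $i$,

- **(B1)** $|\xi(K_{ia})|\le|\xi(B_{ia})|+3\sqrt n$ for $1\le a<D$;
- **(B2)** $\big||K_{ia}|-\nu_{i,a+1}\big|\le\sqrt n$ for $2\le a<D$;
- **(B3)** $|w_i(S)-t_i|\le m\sqrt n$.

**Algorithm 1**

**Step 1.** Without looking at the weights, assign ages to the $n$ new items so that each $|B_{ia}|$ is within 1 of $\nu_{ia}$.

**Step 2.** While some balanced set has a score at most $n^{1/3}$, pack a balanced set of minimum score and refill.

**Step 3.** Pack all $n$ items, refill, and return to Step 1.

We call Step 3 a *reset*, and the operations from one execution of Step 1 through the next reset a *run*. Assigned ages are at least the true ages, so the limit $D$ is respected. Step 1 also ensures $|B_{i1}|\ge b_i$, because $\nu_{i1}\ge b_i/\mu_i$ and $\mu_i<1$. By enumeration, one operation takes $O(n2^n)$ arithmetic steps.

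In the analysis of Algorithm 1, "age" means assigned age. Lemma 3 applies within a run. In the proof of Lemma 2, each run changes the sum by $O(n)$ through its initial items. That lemma therefore holds with an additional error of $O(n)$ times the average probability of a reset.

### 4.2. Existence of a Package with a Small Score

We set a few new items aside. The other items will cover a set of targets of appreciable measure, and exchanges among the reserved items will then reach $t$. We begin with the exchanges.

**Lemma 5.** *Let $U_1,V_1,\dots,U_R,V_R$ be independent with density $f_1$. Let $J\subset[-1,1]$ be a random finite union of intervals such that $(J,U_1,\dots,U_R)$ is independent of $(V_1,\dots,V_R)$. For $0<v_0\le1$, the probability that $|J|\ge v_0$ and no subset sum $d$ of the differences $V_j-U_j$ satisfies $-d\in J$ is at most $Ce^{-cR}/v_0$.*

**Proof.** By (A1), $f_1\ge c$ on an interval $[u-2\eta,u+2\eta]$ with $1/\eta$ an integer. Given $U_j\in[u-\eta,u+\eta]$, the law of $V_j-U_j$ dominates a constant multiple of the uniform law on $[-\eta,\eta]$. We can therefore mark the pairs independently, each with a constant probability, so that the marked differences are independent and uniform on $[-\eta,\eta]$ given $J$, the $U_j$ and the marks. At least $cR$ pairs are marked, except with probability $e^{-cR}$.

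Suppose $|J|\ge v_0$. Choose an interval $P\subset[-1,1]$ of length $\eta$ in which $J_0=J\cap P$ has relative measure $v\ge v_0/2$. For each $X$ in the first half of the marked differences, replace $J_0$ by $(J_0\cup(J_0+X))\cap P$.

Each point of $P$ belongs to $J_0+X$ with probability $v/2$. The new relative measure $v'$ thus satisfies $v\le v'\le2v$ and $\mathbb Ev'=v+v(1-v)/2$. Consequently

$$\mathbb E\Big(\frac1{v'}-1\Big)\le\frac1v-1-\frac{\mathbb E(v'-v)}{2v^2}=\frac34\Big(\frac1v-1\Big).$$

By Markov's inequality, the final relative measure is at least $1/2$, except with probability $Ce^{-cR}/v_0$.

Split the remaining marked differences into blocks of size $3/\eta$. A block sum has density at least $c$ on $[-1,1]$, so its negative lies in the final $J_0$ with probability at least $c$. All blocks fail with probability at most $Ce^{-cR}$. Every point of $J_0$ is a point of $J$ plus a subset sum of the first half, so one successful block provides $d$. $\square$

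Fix parameters $1\le x\le\delta_0n$ and $0\le z\le\sqrt x$, with $z=0$ if $D=2$. Only Section 4.4 uses $z>0$. Put $R=\lceil\kappa x\rceil$. The constant $\kappa$ is chosen in Lemma 7, and then $\delta_0$ is taken sufficiently small. In particular, $R\le\sqrt{nx}$ and $2R\le b_1/2$.

Reserve the items in the first $2R$ hoppers of $B_{11}$, and pair them as $(U_j,V_j)$. Write $U=\sum_jU_j$ for the weight of the first members. Let $B'_{ia}$ and $\pi'$ be the classes and the product law with the reserved items removed. Put $e_{11}=-1$, $e_{12}=1$, and $e_{ia}=0$ otherwise.

Let $\mathcal F$ be the family of sets $S$ of unreserved items that satisfy Eq. (3) and the following conditions, where $K'_{ia}=B'_{ia}\setminus S$:

- **(F1)** $|\xi(K'_{ia})|\le|\xi(B'_{ia})|+2\sqrt n$ for $1\le a<D$;
- **(F2)** $\big||K'_{ia}|-\nu_{i,a+1}-e_{ia}z\sqrt n\big|\le\sqrt n$ for $2\le a<D$;
- **(F3)** $w_i(S)-t_i$ lies in $[0,1]$ for $i\in I$ and in $[0,\sqrt n]$ for the other $i\ge2$, and $w(S)+U-t\in[0,1]$.

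The weight kept from $B'_{i1}$ is the weight of all unreserved items of type $i$, minus $w_i(S)$, minus the weight kept from older classes. Thus (F3), together with (F1) and (F2) for $a\ge2$ and Eq. (5), implies

$$w(K'_{i1})=\mu_i(\nu_{i2}+e_{i1}z\sqrt n)+O(\Delta\sqrt n+R). \tag{10}$$

**Lemma 6.** *If $\Delta^2\le x$, then $\rho\pi'(\mathcal F)\ge e^{-C_1x}$, where $C_1$ does not depend on $\kappa$.*

**Proof.** Under $\pi'$, the kept part of a class $B=B'_{ia}$ with $a<D$ can be generated as follows. Order $B$ uniformly at random, and keep a prefix whose length is an independent binomial variable with parameters $|B|$ and $1-p_{ia}$.

Let $\Sigma_\ell$ be $\xi$ of the prefix of length $\ell$, minus $\ell\xi(B)/|B|$. Then $\Sigma_\ell/(|B|-\ell)$ is a martingale, and $\mathbb E\Sigma_\ell^2\le\ell/4$. Apply Doob's inequality to the first half of the ordering and of its reverse. With probability at least $3/4$, we get $\max_\ell|\Sigma_\ell|\le2\sqrt n$, so that all prefixes satisfy (F1). We consider only such orderings.

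The mean prefix length is $\nu_{i,a+1}+O(\sqrt{nx})$. By Stirling's formula, when $\delta_0$ is small, each length within $O(\sqrt{nx})$ of the mean has probability at least $e^{-Cx}/\sqrt n$.

Expose the classes with $2\le a<D$ first. At least $\sqrt n$ lengths satisfy (F2), so each class succeeds with probability at least $e^{-Cx}$.

Next expose $B'_{i1}$ for $i=2,\dots,m$, and finally for $i=1$. Given the earlier choices, (F3) asks that the prefix weight lie in a closed interval. Its length is 1 for $i\in I\cup\{1\}$ and $\sqrt n$ otherwise. By Eq. (10), it is located at $\mu_i\nu_{i2}+O(\sqrt{nx})$.

The prefix weights rise from 0 to $\mu_i\nu_{i1}+O(\sqrt{nx})$ in steps of at most 1, and so they traverse this interval. It therefore contains at least one, respectively $\lfloor\sqrt n\rfloor$, of them. By (F1), the corresponding lengths are $\nu_{i2}+O(\sqrt{nx})$. Hence $k+1$ of these classes succeed with probability at least $e^{-Cx}/\sqrt n$, and the others with probability at least $e^{-Cx}$. Multiplying the bounds proves the lemma. $\square$

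**Lemma 7.** *There is a function $\Phi_x\ge0$ of the state whose expectation is at most $e^{-c_2n}$ for any fixed ages and independent weights, and which has the following property. In any operation of an online policy, outside an event of probability $Ce^{-x}$, the conditions $\Delta^2\le x$ and $\Phi_x\le1$ imply that some feasible set $S^*$ has $Y(S^*)\le C_2x$ and*

$$\log\pi(S^*)=-H-gz\sqrt n+O(\Delta\sqrt n+x). \tag{11}$$

*Here $g=\gamma_{12}-\gamma_{11}>0$ if $D\ge3$, and $g=0$ if $D=2$. If $z=0$ and $x\le n^{1/3}$, then $S^*$ is also balanced.*

**Proof.** For a set $S$ of unreserved items satisfying Eq. (3), let $J_S$ be the closed interval of length $\rho\pi'(S)$ with right endpoint $w(S)+U-t$. There are at least $b_1/2$ unreserved items of age 1, so $\pi'(S)\le e^{-cn}$. Hence $J=\bigcup_{S\in\mathcal F}J_S$ lies in $[-1,1]$.

We bound the overlaps. If the relative position of two intervals has density at most $M'$, their expected overlap is at most $M'$ times the product of their lengths.

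Call a pair $(S,S')$ *far* if both $S\setminus S'$ and $S'\setminus S$ contain at least $b_ip_{i1}(1-p_{i1})/4$ items of age 1 of each type $i$. By Hoeffding's inequality, the other pairs have total $\pi'\otimes\pi'$ measure at most $e^{-cn}$.

Let $\Phi_x$ be the sum of $|J_S\cap J_{S'}|$ over all pairs $S\ne S'$ that are not far. For ages with some $|B_{i1}|<b_i$, which never occur under a policy, set $\Phi_x=0$. For independent weights, $w(S)-w(S')$ has density at most $M$. Therefore $\mathbb E\Phi_x\le M\rho^2e^{-cn}\le e^{-c_2n}$.

Let $\Phi_{\rm far}$ be the corresponding sum over far pairs with $S,S'\in\mathcal F$. Under an online policy, the items of age 1 are independent of the history. Fix a far pair, and condition on the history and on all weights except those of age 1 in its symmetric difference. The $2m$ sums $w_i(S),w_i(S')$ are then independent with densities at most $C/\sqrt n$.

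Integrating the overlap over $w_1(S')$ gives at most $Cn^{-1/2}\rho^2\pi'(S)\pi'(S')$. The last condition of (F3) for $S$ gives a factor $Cn^{-1/2}$ on integrating over $w_1(S)$. The $2k$ conditions of (F3) for the types in $I$ give a factor $Cn^{-k}$. Since $\rho^2=n^{k+1}$, the pair contributes at most $C\pi'(S)\pi'(S')$ in expectation. Thus $\mathbb E\Phi_{\rm far}\le C$, and $\Phi_{\rm far}\le e^x$ except with probability $Ce^{-x}$.

If also $\Delta^2\le x$ and $\Phi_x\le1$, the Cauchy–Schwarz inequality and Lemma 6 give

$$|J|\ge\frac{(\rho\pi'(\mathcal F))^2}{\rho\pi'(\mathcal F)+1+e^x}\ge e^{-(2C_1+3)x}.$$

The set $J$ does not depend on the $V_j$. Apply Lemma 5 conditionally on the history, with $\kappa$ so large that its failure probability is at most $Ce^{-x}$. Outside this failure, $-d\in J_S$ for some $S\in\mathcal F$ and some subset sum $d$. Form $S^*$ by adding to $S$ the item $V_j$ for each pair used in $d$, and $U_j$ for each other pair.

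Then $0\le s(S^*)\le\rho\pi'(S)\le1$. Moreover, $w_i(S^*)\ge t_i\ge b_i$ for $i\ge2$, and $w_1(S^*)\ge t_1-m\sqrt n\ge b_1$. So $S^*$ is feasible. Since $\pi(S^*)=\pi'(S)\big(p_{11}(1-p_{11})\big)^R$, condition (F3) gives $Y(S^*)\le C_2x$, where we take $C_2\ge1$.

By (F1), (F2) and Eq. (10), the parts kept by $S^*$ satisfy

$$|K_{ia}|=\nu_{i,a+1}+e_{ia}z\sqrt n+O(\Delta\sqrt n+R).$$

Insert this in $\log\pi(S^*)=\sum_i\sum_{a<D}(|B_{ia}|\log p_{ia}-|K_{ia}|\gamma_{ia})$ and use Eq. (6). This gives Eq. (11).

Finally, let $z=0$ and $x\le n^{1/3}$. Restoring the reserved items costs at most $3R\le\sqrt n$ in (F1), so (B1) holds. Conditions (B2) and (B3) follow from (F2) and (F3), and $S^*$ contains a reserved item of age 1. $\square$

### 4.3. Analysis

**Theorem 2.** *Assume (A1)–(A3). Algorithm 1 is an online policy with*

$$G\le C\,n^{(k+1)/2}e^{-H}\qquad\text{and}\qquad A\le e^{-cn^{1/3}}.$$

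*It therefore minimizes $G$ among lean online policies up to a constant factor. Moreover, in every operation $\tau$,*

$$\mathbb P\big(s_\tau>e^{-H+u\sqrt n}\big)\le Ce^{-cu^2}\qquad(0\le u\le n^{1/6}). \tag{12}$$

**Proof.** We first bound the deviation $\Delta_\tau$. Let $W$ be the sum of $|\xi(B)|/\sqrt n$ over the classes $B$ that were newly supplied for operations $\max\{1,\tau-D\},\dots,\tau$. There are boundedly many terms, and Hoeffding's inequality applies to each, given the preceding history. Hence $\mathbb P(W>u)\le Ce^{-cu^2}$.

Using (B1) at most $D$ times, every class in operations $\tau-1$ and $\tau$ has $|\xi|=O((1+W)\sqrt n)$. If operation $\tau$ begins a run, its class sizes are within 1 of the nominal ones. Otherwise (B3) gives

$$|B_{i1}|=\frac{w_i(S_{\tau-1})-\xi(S_{\tau-1}\cap N_i)}{\mu_i}=\nu_{i1}+O((1+W)\sqrt n).$$

The sizes for $a\ge3$ are controlled by (B2), and $|B_{i2}|$ is determined by $\sum_a|B_{ia}|=n_i$. Thus $\Delta_\tau\le C(1+W)$, and

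$$\mathbb P(\Delta_\tau^2>x)\le Ce^{-cx}. \tag{13}$$

Next, let $\sigma$ be the later of $\tau-D+1$ and the first operation of the current run. The event of Lemma 3 then holds with $y=n^{1/3}$. Summing that lemma over the at most $D$ possible values of $\sigma$ gives

$$\mathbb P(\Phi_x>1)\le D\big(M\rho e^{n^{1/3}}\big)^De^{-c_2n}\le e^{-cn}.$$

Together with Eq. (13) and Lemma 7 for $z=0$, this yields

$$\mathbb P(\text{operation }\tau\text{ is a reset, or }Y_\tau>C_2x)\le Ce^{-cx}\qquad(1\le x\le n^{1/3}/C_2).$$

In particular, a reset has probability at most $Ce^{-cn^{1/3}}$. The score is at most $Cn$ in a reset and at most $n^{1/3}$ otherwise. Integrating the tail gives $\mathbb EY_\tau^+\le C$.

The surplus is at most $n$ in a reset, and at most $\rho\pi(S_\tau)e^{n^{1/3}}\le e^{-cn}$ otherwise. This proves the bound on $A$. Lemma 2, whose additional error from resets is $O(ne^{-cn^{1/3}})$, then proves the bound on $G$.

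Finally, the calculation leading to Eqs. (10) and (11), with $R=z=0$, shows that every balanced set has $\log\pi(S)=-H+O(\Delta\sqrt n)$. Outside resets we therefore have $\log s_\tau\le-H+C\Delta_\tau\sqrt n$. Eq. (12) follows from Eq. (13) and the bound on resets. $\square$

The *yield* at tolerance $\epsilon$ is $\liminf_T\langle\mathbf 1\{s\le\epsilon\}\rangle$.

**Corollary 1.** *Assume (A1)–(A3), fix $\beta>0$, and take the tolerance $e^{-\beta H}$. If $\beta<1$, the yield of Algorithm 1 tends to 1 as $n\to\infty$. If $\beta>1$, every lean policy, even an offline one, has yield at most $1/\beta+o(1)$.*

**Proof.** The first claim follows from Eq. (12) with $u=n^{1/6}$. A policy of yield $y$ has $\log G\le-y\beta H+\log n$, so Theorem 1 gives the second. $\square$

**Corollary 2.** *Remove the limit on durations, and assume (A1)–(A3) with $1/D=0$. Define $H_\infty$ by Eq. (4) with $h_\infty(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. The least $G$ of a lean policy, online or offline, is $\exp(-H_\infty+o(n))$.*

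**Proof.** Lemmas 1, 2 and 4(a) hold with $Z(r)=r/(1-r)$, $r_i=1-\alpha_i$ and $p_{ia}=\alpha_i$. The first display in the proof of Lemma 2 is then exact. This gives the lower bound. For the upper bound, apply Theorem 2 with a large fixed $D$. For each $\alpha\in(0,1)$ we have $r(\alpha)\to1-\alpha$ as $D\to\infty$, and hence $h_D(\alpha)\to h_\infty(\alpha)$. $\square$

### 4.4. Minimizing the Weight of Each Package

Call an online policy *$\delta$-myopic* if each $s_\tau$ is at most $e^{\delta n}$ times the optimal surplus of the current instance of problem Q. This includes every exact rule, with any second objective.

**Theorem 3.** *Assume (A1)–(A3) and $D\ge3$. There is a constant $\delta>0$ such that, for all large $n$, every $\delta$-myopic policy has $A>\delta n$ or $G>e^{-H+\delta n}$.*

**Proof.** Suppose that $A\le\delta n$ and $G\le e^{-H+\delta n}$. Lemmas 2 and 4(b) give

$$\log G\ge-H-|\theta_1|\delta n-C. \tag{14}$$

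We show that most states offer a package so accurate that choosing it contradicts Eq. (14).

For large $T$, Lemma 2 gives $\langle Y\rangle\le C\delta n$. Lemma 4(b) then gives $\langle\chi\rangle\le C\delta$ and $\langle Y^+\rangle\le C\delta n$. Call an operation *good* if its set is ordinary and has a score at most $\sqrt\delta\,n$. By Markov's inequality, the expected fraction of operations that are not good is at most $C\sqrt\delta$.

Take $x=\varepsilon^2n$ and $z=\varepsilon\sqrt n$. If $\Delta\le\varepsilon^2\sqrt n$, the set in Lemma 7 satisfies

$$\log s(S^*)\le\log\rho-H-g\varepsilon n+C\varepsilon^2n\le-H-g\varepsilon n/2, \tag{15}$$

once $\varepsilon>0$ is a sufficiently small constant. We fix such an $\varepsilon$, independently of $\delta$.

Under $\pi$, the ages in different hoppers are independent Markov chains. They are irreducible and aperiodic, with stationary laws $(\nu_{ia}/n_i)_a$ by Eq. (5). Convergence to these laws and Hoeffding's inequality give constants $L\ge D$ and $c_3>0$ such that every $L$-step reference state has $\mathbb P(\Delta>\varepsilon^2\sqrt n)\le e^{-c_3n}$.

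Apply Lemma 3 with $\Psi=\Phi_x+\mathbf 1\{\Delta>\varepsilon^2\sqrt n\}$. The probability that the $L$ operations before $\tau$ are good, while state $\tau$ has $\Phi_x>1$ or $\Delta>\varepsilon^2\sqrt n$, is at most

$$\big(M\rho e^{\sqrt\delta\,n}\big)^L\big(e^{-c_2n}+e^{-c_3n}\big).$$

This tends to zero with $n$ if $L\sqrt\delta<\min\{c_2,c_3\}$.

By Lemma 7, a feasible set satisfying Eq. (15) thus exists in all but an expected fraction $CL\sqrt\delta+o(1)$ of the operations. When it exists, the policy has $\log s_\tau\le-H-g\varepsilon n/2+\delta n$. In the other operations, $\log s_\tau\le\log n$. Since $H=O(n)$, small $\delta$ and large $n$ give $\log G\le-H-g\varepsilon n/4$. For small $\delta$, this contradicts Eq. (14). $\square$

## 5. Concluding Remarks

For independent random weights and a fixed limit on durations, we determined the least geometric mean surplus of a lean online policy up to a constant factor. The exponent is the entropy in Eq. (4), which depends on the weight distributions only through their means. Each strictly binding minimum costs a further factor $\sqrt n$.

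Priorities also turn out to serve accuracy. Algorithm 1 reaches the optimal order by subtracting the total priority from the logarithm of the surplus. For $D\ge3$, no lean policy that uses priorities only to break ties can do so.

Several questions remain open. The order of the least arithmetic mean $A$ is not determined here, since our bounds for it are $c\rho e^{-H}$ and $e^{-cn^{1/3}}$. We do not know whether offline policies really gain a factor of order $n$. Theorem 3 does not cover $D=2$ or unlimited durations. Finally, the results are asymptotic and Algorithm 1 enumerates subsets, so its behavior with about twenty hoppers and the accuracy attainable in polynomial time need separate study.

## References

(1) Imahori, S., Karuno, Y., and Tateishi, K., Dynamic programming algorithms for producing food mixture packages by automatic combination weighers, *Journal of Advanced Mechanical Design, Systems, and Manufacturing*, Vol. 8, No. 5, (2014).

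(2) Imahori, S., Karuno, Y., and Tateishi, K., Pseudo-polynomial time algorithms for combinatorial food mixture packing problems, *Journal of Industrial and Management Optimization*, Vol. 12, (2016), pp. 1057–1073.

(3) Karuno, Y. and Nakahama, O., Performance of a heuristic total weight in combinatorial mixture packaging of two types of items.

(4) Imahori, S., Karuno, Y., Nagamochi, H., and Wang, X., Kansei engineering, humans and computers: Efficient dynamic programming algorithms for combinatorial food packing problems, *International Journal of Biometrics*, Vol. 3, No. 3, (2011), pp. 228–245.

(5) del Castillo, E., Beretta, A., and Semeraro, Q., Optimal setup of a multihead weighing machine, *European Journal of Operational Research*, (2017), [DOI: 10.1016/j.ejor.2016.10.017].

(6) Karmarkar, N., Karp, R.M., Lueker, G.S., and Odlyzko, A.M., Probabilistic analysis of optimum partitioning, *Journal of Applied Probability*, Vol. 23, (1986), pp. 626–645.

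(7) Lueker, G.S., Exponentially small bounds on the expected optimum of the partition and subset sum problems, *Random Structures and Algorithms*, Vol. 12, (1998), pp. 51–62.

(8) Borgs, C., Chayes, J.T., and Pittel, B., Phase transition and finite-size scaling for the integer partitioning problem, *Random Structures and Algorithms*, Vol. 19, (2001), pp. 247–288.

(9) da Cunha, A., d'Amore, F., Giroire, F., Lesfari, H., Natale, E., and Viennot, L., Revisiting the random subset sum problem, arXiv:2204.13929, (2022).

(10) Zehavi, E. and Wolf, J.K., On runlength codes, *IEEE Transactions on Information Theory*, Vol. 34, (1988), pp. 45–54.

(11) Li, C.T. and El Gamal, A., Strong functional representation lemma and applications to coding theorems, *IEEE Transactions on Information Theory*, Vol. 64, (2018), pp. 6967–6978.

(12) Bobkov, S.G. and Chistyakov, G.P., Bounds on the maximum of the density for sums of independent random variables, *Journal of Mathematical Sciences*, Vol. 199, (2014), pp. 100–106.
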